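# An Exchange Rate Between Distribution Changes and Approximate Sparsity for Disentangled Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent variables behind a nonlinear mixture can be identified when their distribution changes across enough domains, or when the mixing Jacobian has enough zeros. Li et al. (2025) proposed to let each assumption make up for the other. Their saving in domains disappears once the zeros are inexact, and their theory does not cover the $\ell_1$ penalty used in training. We show that changes and sparsity still complement each other when the Jacobian has no zero entry and there are far fewer domains than latent variables.

Consider a mixing $\mathbb R^n\to\mathbb R^m$ with a Lipschitz inverse, observed in a reference domain and $K$ randomly perturbed domains. Take any decoder that fits these domains, obeys a moment bound, and has Jacobian columns of mean squared $\ell_1$ norm at most $s$. With high probability, all such decoders recover the latent variables component-wise with mean squared error $O(s\log m/K)$. At fixed accuracy, $O(s\log m)$ domains thus replace the usual $2n+1$. The rate is optimal up to the logarithm. For the $\ell_1$-penalized estimator we prove success when $K\gg s\log m$, and give mixings on which it fails when $K\ll s$.

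## 1 Introduction

Disentangled representation learning asks for the latent variables $\mathbf z\in\mathbb R^n$ behind an observation $\mathbf x=g(\mathbf z)\in\mathbb R^m$, where $g$ is unknown. Its basic model is nonlinear independent component analysis (ICA). Independence alone does not determine $\mathbf z$, because many transformations mix independent variables into other independent variables (Hyvärinen and Pajunen, 1999).

Two remedies are widely used. The first observes several domains in which the latent distribution differs (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020; Kong et al., 2022). Its standard rank condition needs $2n+1$ domains. The second requires a pattern of zeros in the Jacobian of $g$ (Zheng et al., 2022; Zheng and Zhang, 2023). Li et al. (2025) argued that real data meet each requirement only in part, and proposed to use the zeros to reduce the number of domains. Appendix B discusses further related work.

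Exact zeros are fragile. If every latent variable has some effect on every pixel, however faint, the mixing graph is complete and the count of Li et al. returns to $2n+1$. Their theory also minimizes the number of edges, while their implementations minimize the $\ell_1$ norm of the Jacobian. This leaves the question that matters in practice: *how many domains are needed when the mixing is sparse only in the $\ell_1$ sense?*

We answer this up to a logarithmic factor. Let $s$ be the mean squared $\ell_1$ norm of a Jacobian column. With $K$ random domains, the worst-case error over mixings and fitted decoders of sparsity $O(s)$ satisfies

$$\min\{1,s/K\}\ \lesssim\ \text{error}\ \lesssim\ s\log m/K,$$

where the lower bound is proved for $n\gtrsim K^2$. The upper bound involves no mixing graph and no genericity condition on $g$. The estimated latent distributions may be arbitrary product distributions.

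The idea is to exchange one estimated latent variable between two independent samples. Each domain imposes one linear conservation law on this exchange. There are too few laws to determine the exchange, but it moves the observations only a short $\ell_1$ distance. The domains can therefore act as the measurements do in compressed sensing.

## 2 Preliminaries

Let $m\ge n\ge2$, and let $u\in\{0,\dots,K\}$ index the domains. The data are generated by

$$\mathbf x=g(\mathbf z),\qquad p(\mathbf z|0)=\mathcal N(0,I_n),\qquad p(\mathbf z|u)=p(\mathbf z|0)\,e^{\delta_u\langle a_u,\varphi(\mathbf z)\rangle-c_u}\quad(u\ge1).\tag{1}$$

Here $g$ is injective and $C^1$. The vector $\varphi(\mathbf z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))$ collects sufficient statistics $\varphi_i:\mathbb R\to\mathbb R^d$. The change in domain $u$ has direction $a_u\in\mathbb R^{nd}$ and size $\delta_u>0$, and $c_u$ normalizes the density. The latent variables are independent in every domain, and the Gaussian reference law fixes their parametrization.

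| Symbol | Description |
|---|---|
| $A$ | the $K\times nd$ matrix with rows $a_u$ |
| $P_u$ | the law of $\mathbf x$ in domain $u$ |
| $\Phi$ | the standard normal distribution function |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_1$ | Euclidean and $\ell_1$ norms of a vector |
| $\mathbb E$ | expectation in the reference domain, with $A$ fixed |

**Definition 1 (Solution).** A *candidate* consists of an injective $C^1$ decoder $\hat g:\mathbb R^n\to\mathbb R^m$ and positive product densities $\hat p(\hat{\mathbf z}|u)$, with $\hat p(\cdot|0)=\mathcal N(0,I_n)$. Let $\hat P_u$ be the law of $\hat g(\hat{\mathbf z})$ in domain $u$. The candidate is a *solution* if $\hat P_u=P_u$ for all $u$.

**Definition 2 (Effective Sparsity).** For $p\in\{1,2\}$ and $\hat{\mathbf z}\sim\mathcal N(0,I_n)$, let

$$s_p(\hat g)=\Big(\frac1n\sum_{j=1}^n\mathbb E\|\partial_j\hat g(\hat{\mathbf z})\|_1^p\Big)^{2/p},\qquad \Lambda(\hat g)=\max_j\big(\mathbb E|\partial_j\hat g(\hat{\mathbf z})|^4\big)^{1/4}.$$

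We have $s_1\le s_2$. The quantity $n\sqrt{s_1}$ is the expectation of the penalty $\sum_{k,j}|\partial\hat x_k/\partial\hat z_j|$ of Li et al. If every column has at most $k$ nonzero entries, then $s_2\le k\Lambda^2$.

**Definition 3 (Component-wise Error).** Put $\hat{\mathbf z}=\hat g^{-1}(\mathbf x)$, with value $0$ outside the range of $\hat g$. Define

$$\mathcal E(\hat g)=\min_\pi\frac{12}{n}\sum_{i=1}^n\inf_{h_i}\mathbb E\big(\Phi(z_i)-h_i(\hat z_{\pi(i)})\big)^2,$$

where $\pi$ ranges over permutations and $h_i$ over measurable functions.

Since $\Phi(z_i)$ has variance $1/12$, the number $1-\mathcal E$ is the mean $R^2$ of component-wise nonlinear regression after optimal matching. The corresponding mean correlation coefficient is at least $1-\mathcal E$. For a solution, $\mathcal E=0$ is the usual component-wise identifiability.

Below, $C$ and $c$ denote positive constants that depend only on the parameter $\kappa\in(0,1]$ in the assumptions. They may change from line to line.

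## 3 Identifiability from Few Domains and an Approximately Sparse Mixing Procedure

We first show that the true statistics are nearly additive in the estimated variables (**Theorem 1**). We then deduce component-wise recovery (**Theorem 2**) and prove a nearly matching lower bound (**Theorem 3**). Gaussian domains are treated in **Corollary 1**.

### 3.1 Additive Identifiability

**Theorem 1 (Additive Identification).** *Consider model (1) under the following assumptions.*

- ***A1 (Stable Unmixing):*** *$|g(\mathbf z)-g(\mathbf z')|\ge|\mathbf z-\mathbf z'|$ for all $\mathbf z,\mathbf z'$, and each $\varphi_i$ is 1-Lipschitz.*
- ***A2 (Random Changes):*** *After $g$ and $\varphi$ are fixed, $a_1,\dots,a_K$ are drawn independently, with mean zero, identity covariance and sub-Gaussian norm at most $1/\kappa$. The sizes $\delta_u$ are arbitrary and may depend on $A$.*

*With probability at least $1-Ce^{-cK}$ over $A$, the following holds for all $s,\Lambda\ge1$ and all solutions with $\Lambda(\hat g)\le\Lambda$. With $\varepsilon=s\log m/K$,*

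$$\frac1n\inf_{b_1,\dots,b_n}\mathbb E\Big|\varphi(\mathbf z)-\sum_{j=1}^n b_j(\hat z_j)\Big|^2\le\begin{cases}C\Lambda^2\varepsilon&\text{if }s_2(\hat g)\le s,\\ C\Lambda^2\varepsilon^{1/3}&\text{if }s_1(\hat g)\le s.\end{cases}\tag{2}$$

**Intuition of the Theoretical Results.** The proof is in Appendix A.2. Draw two independent observations $\mathbf x,\mathbf x'$, exchange their $j$-th estimated latent variables, and decode to get $\tilde{\mathbf x},\tilde{\mathbf x}'$. With $F=\varphi\circ g^{-1}$, put

$$R_j=F(\mathbf x)+F(\mathbf x')-F(\tilde{\mathbf x})-F(\tilde{\mathbf x}').$$

Each log-likelihood ratio is a sum over the estimated variables, so $AR_j=0$. The classical rank condition makes $A$ injective and forces $R_j=0$.

When $K\ll n$, the kernel of $A$ is very large. However, $R_j$ lies in a Lipschitz image of two $\ell_1$ balls of radius about $\sqrt s$. This set has Gaussian width $O(\sqrt{s\log m})$, so a random kernel meets it only near zero. The solution may depend on $A$ in any way, but the centers $\mathbf x,\mathbf x'$ always have law $P_0\otimes P_0$. This is why one event controls all solutions.

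**Discussion of Assumptions.** A1 says that the true encoder is Lipschitz. A constant $L$ in place of $1$ is absorbed by rescaling $\mathbf x$, which multiplies $s$ by $L^2$ and $\Lambda$ by $L$. A2 says that the changes are not tailored to the mixing. It covers Gaussian coefficients and random signs. No constant depends on $d$, so the family of changes can be as rich as desired. The bound on $\Lambda$ holds for every $\Lambda$-Lipschitz decoder. Since A1 is invariant under rotations of $\mathbf x$, sparsity can be measured in any fixed orthonormal basis, such as a wavelet basis.

### 3.2 Component-wise Identifiability

**Theorem 2 (Component-wise Identification).** *Assume A1, A2 and the following.*

- ***A3 (Curved Statistics):*** *The first two coordinates of $\varphi_i$ are $\tau_i$ and $\psi_i\circ\tau_i$. The function $\tau_i:\mathbb R\to[-1,1]$ satisfies $\tau_i(t)-\tau_i(t')\ge\kappa(\Phi(t)-\Phi(t'))$ for $t>t'$. The function $\psi_i\in C^2[-3,3]$ satisfies $|\psi_i'|\le1/\kappa$ and $\psi_i''\ge\kappa$.*

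*With probability at least $1-Ce^{-cK}$, for all $s,\Lambda\ge1$, every solution with $\Lambda(\hat g)\le\Lambda$ satisfies*

$$\mathcal E(\hat g)\le\begin{cases}C\Lambda^4\,\dfrac{s\log m}{K}&\text{if }s_2(\hat g)\le s,\\[2mm] C\Lambda^4\Big(\dfrac{s\log m}{K}\Big)^{1/3}&\text{if }s_1(\hat g)\le s.\end{cases}\tag{3}$$

**Intuition of the Theoretical Results.** The proof is in Appendix A.3. Take $\psi_i(t)=t^2$. By Theorem 1, for most $i$ both $\tau_i(z_i)$ and its square are nearly additive. Squaring a sum of independent terms produces cross terms, and these are small only if one term dominates. So $z_i$ is nearly a function of a single $\hat z_j$. Two latent variables cannot share the same $\hat z_j$, because a short curve cannot fill a square.

For example, let $g(\mathbf z)=2\mathbf z+\tanh(W\mathbf z)$, where $W$ is doubly stochastic with positive entries. Then $g^{-1}$ is 1-Lipschitz, $s_2(g)\le9$ and $\Lambda(g)\le3$. The mixing graph is complete, so Li et al. (2025, Corollary 1) ask for $2n+1$ domains. By Theorem 2, $O(\log n)$ domains give any fixed accuracy.

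**Discussion of Assumptions.** A3 requires two statistics per latent variable, one a strongly convex function of the other. Some such condition is needed. If only the means of Gaussian variables change, every rotation of $\mathbf z$ is a solution, whatever the number of domains.

### 3.3 Sharpness of the Exchange Rate

**Theorem 3 (Lower Bound).** *There are absolute constants $c_0,C_0>0$ and a fixed 1-Lipschitz statistic $\varphi_*$ satisfying A3 for which the following holds. Let $K\ge1$, let $s$ be a power of two, and let $m=n\ge C_0K^2$ be a multiple of $4s$. Take $\varphi_i=\varphi_*$ and independent $a_u\sim\mathcal N(0,I)$. There is a fixed orthogonal matrix $g$ with $s/4\le s_1(g)\le s_2(g)\le s$ such that, with probability at least $1-1/n$:*

*(a) Some solution has $\Lambda\le C_0$, $s_2\le2s$ and $\mathcal E\ge c_0\min\{1,s/K\}$.*

*(b) Some solution has $\Lambda\le C_0$ and $s_2\le C_0K$, whereas every solution with $\mathcal E\le1/20$ has $s_1\ge c_0s$.*

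**Intuition of the Theoretical Results.** The proof is in Appendix A.4. Rotate half of the latent variables through an angle $\theta$, which produces an error of order $\theta^2$. A Hamiltonian flow uses $K$ directions in the other half to keep all $K+1$ distributions exactly unchanged. The correction adds $O(\theta\sqrt K)$ to the $\ell_1$ norm of a typical column. A budget of order $\sqrt s$ therefore pays for $\theta^2$ of order $s/K$.

Part (a) shows that the first rate in (3) is optimal up to $\log m$. Part (b) shows that when $K\ll s$, some wrong solution is much sparser than every accurate one.

### 3.4 Special Case with Gaussian Domains

Gaussian variables with changing means and variances have the statistic $(t,t^2)$, which is not Lipschitz. Truncating it costs only logarithms.

**Corollary 1 (Gaussian Domains).** *Let $g^{-1}$ be 1-Lipschitz, assume A2, and take $\varphi_i(t)=(t,t^2)$, with each $\delta_u$ small enough for (1) to define a density. Then the conclusion of Theorem 2 holds with the right side of (3) multiplied by $\log^2(nK)$.*

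All corollaries are proved in Appendix A.5.

## 4 Guarantees for Estimation with a Sparse Mixing Constraint

Fix $p\in\{1,2\}$ and $\Lambda_0\ge\max\{1,\Lambda(g)\}$, and consider the problem

$$\text{minimize }s_p(\hat g)\quad\text{over all solutions with }\Lambda(\hat g)\le\Lambda_0.\tag{4}$$

For $p=1$, this is a population form of the estimator of Li et al., with an added bound on the decoder. We call a feasible solution *near-optimal* if its value is at most twice the infimum.

**Corollary 2 (Domains Needed by the Penalized Estimator).**

*(a) Assume A1–A3 and let $s=\max\{1,s_p(g)\}$. For each $\epsilon_0>0$ there is $C'=C'(\epsilon_0,\kappa,\Lambda_0)$ with the following property. If $K\ge C's\log m$, then with probability at least $1-Ce^{-cK}$ every near-optimal solution has $\mathcal E\le\epsilon_0$.*

*(b) In the model of Theorem 3, let $\Lambda_0\ge C_0$ and $K<c_0s/(2C_0)$. With probability at least $1-1/n$, every near-optimal solution has $\mathcal E>1/20$.*

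A trained model does not match the data exactly. When the domains overlap, a polynomially small fitting error suffices.

**Corollary 3 (Inexact Fit).** *Assume A1–A3 and $\delta_u|a_u|\le1$ for all $u$. Let $\delta=\min\{1,\delta_1,\dots,\delta_K\}$. Then the conclusion of Theorem 2 extends from solutions to all candidates with $\max_{0\le u\le K}\mathrm{TV}(P_u,\hat P_u)\le\delta K^{-6}$.*

For Gaussian $a_u$ and $\delta_u=1/|a_u|$, the number $\delta$ is about $(nd)^{-1/2}$.

## 5 Conclusion

Distribution changes and sparsity can be exchanged without any exact zeros. The disentanglement error is governed by the ratio of effective sparsity to the number of domains, and the dimension enters only through a logarithm.

The guarantee is an average over the latent variables, and it concerns a mixing that is fixed before the domains are drawn. We do not know whether the factor $\log m$ is necessary, or whether the exponent $1/3$ for $s_1$ is optimal. Efficient algorithms for (4) and causally dependent latent variables are left for future work.

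## Appendix A: Proof

### A.1 Standard Tools

For a bounded set $\mathcal T$, write $\gamma(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|$, where $\xi$ is standard Gaussian. We use the following results. See Vershynin (2018) for T1, T2 and the Gaussian matrix bounds.

**T1 (Matrix deviation; Liaw et al., 2017).** Under A2, for a fixed set $\mathcal T$ of unit vectors and $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal T}\big||Av|-\sqrt K\big|\le C(\gamma(\mathcal T)+t).$$

**T2 (Sudakov–Fernique).** If $F$ is 1-Lipschitz between Euclidean spaces, then $\mathbb E\sup_{v\in\mathcal T}\langle\xi,F(v)\rangle\le\mathbb E\sup_{v\in\mathcal T}\langle\xi',v\rangle$ for standard Gaussian $\xi,\xi'$.

**T3 (Pisier, 1986).** Let $U,U'$ be independent standard normal variables, let $G:\mathbb R\to\mathbb R^m$ be $C^1$, and let $1\le p\le4$. In any norm, $\mathbb E\|G(U)-G(U')\|^p\le C\,\mathbb E\|G'(U)\|^p$.

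**T4 (Gaussian inequalities).** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2L^2/2}$. A $C^1$ function satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. For $K\le N$, the singular values of a $K\times N$ standard Gaussian matrix lie within $\sqrt K+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

By Kirszbraun's theorem, $g^{-1}$ extends to a 1-Lipschitz map $f:\mathbb R^m\to\mathbb R^n$. We fix this extension and put $F=\varphi\circ f$, which is also 1-Lipschitz. Let $\mathsf{Add}$ denote the square-integrable functions of the form $\sum_jb_j(\hat z_j)$.

### A.2 Additive Identification (Theorem 1)

Let $\eta=C_1\sqrt{\log m/K}$, where $C_1$ is a large constant. Call a pair $(\mathbf x,\mathbf x')$ *good* if, for all $e,e'\in\mathbb R^m$ with $\ell:=\|e\|_1+\|e'\|_1\le K^3$, the vector

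$$v=F(\mathbf x)-F(\mathbf x+e)+F(\mathbf x')-F(\mathbf x'+e')$$

satisfies

$$|v|\le\eta(1+\ell)+2|Av|/\sqrt K.\tag{5}$$

This is a closed condition on $(A,\mathbf x,\mathbf x')$, and it does not involve a candidate.

**Lemma 1.** *With probability at least $1-Ce^{-cK}$ over $A$, the pairs that are not good have $P_0\otimes P_0$-measure at most $K^{-2}$.*

*Proof.* Fix $(\mathbf x,\mathbf x')$ and a power of two $r\in[1,2K^3]$. Let $\mathcal T_r$ be the set of vectors $v$ obtained from $\|e\|_1,\|e'\|_1\le r$. By T2,

$$\mathbb E\sup_{\|e\|_1\le r}\langle\xi,F(\mathbf x+e)-F(\mathbf x)\rangle\le r\,\mathbb E\|\xi'\|_\infty\le r\sqrt{2\log 2m}\le2r\sqrt{\log m}.$$

The supremum is nonnegative, so inserting absolute values at most doubles its expectation. Hence $\gamma(\mathcal T_r)\le8r\sqrt{\log m}$.

The set $\{v/|v|:v\in\mathcal T_r,\ |v|>\eta r/2\}$ therefore has $\gamma\le16\sqrt K/C_1$. Apply T1 with $t$ a small multiple of $\sqrt K$. For $C_1$ large, with probability at least $1-2e^{-cK}$, every $v\in\mathcal T_r$ satisfies

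$$|v|\le\eta r/2\quad\text{or}\quad|Av|\ge\sqrt K\,|v|/2.$$

For each $\ell\le K^3$, one of the radii satisfies $\ell\le r\le2(1+\ell)$. A union bound over the radii shows that the fixed pair is good except with probability $C\log(2K)e^{-cK}$.

The law $P_0$ does not depend on $A$. Fubini's theorem and Markov's inequality now give the lemma, after absorbing the factor $K^2\log(2K)$ into the constants. ∎

Fix $A$ as in Lemma 1, and fix a candidate with $\Lambda(\hat g)\le\Lambda$. Let $\hat{\mathbf z},\hat{\mathbf z}'$ be independent standard Gaussian vectors, with images $\mathbf x,\mathbf x'$ under $\hat g$. Exchange their $j$-th coordinates and call the new images $\tilde{\mathbf x},\tilde{\mathbf x}'$. Put

$$R_j=F(\mathbf x)-F(\tilde{\mathbf x})+F(\mathbf x')-F(\tilde{\mathbf x}'),\qquad\ell_j=\|\mathbf x-\tilde{\mathbf x}\|_1+\|\mathbf x'-\tilde{\mathbf x}'\|_1.$$

Let $J$ be an independent uniform index in $\{1,\dots,n\}$.

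**Lemma 2.** *Suppose that, outside an event of probability $C/K^2$, the pair $(\mathbf x,\mathbf x')$ is good and $|AR_J|\le4$. Then $\mathcal D:=\frac1n\operatorname{dist}^2_{L^2}(F\circ\hat g,\mathsf{Add})$ obeys the bounds in (2).*

*Proof.* The map $F\circ\hat g$ is square-integrable because $\Lambda<\infty$. Write its Hoeffding decomposition as $\sum_{I\subseteq[n]}G_I$. Here $G_I$ depends only on the coordinates in $I$ and has mean zero in each of them (Efron and Stein, 1981).

The term $G_I$ contributes nothing to $R_j$ if $j\notin I$ or $I=\{j\}$. Otherwise it contributes four copies of $G_I$. All these copies involve distinct subsets of the $2n$ independent coordinates, so they are orthogonal. Thus

$$\mathbb E|R_j|^2=4\sum_{I\ni j,\ |I|\ge2}\mathbb E|G_I|^2.$$

Since $n\mathcal D=\sum_{|I|\ge2}\mathbb E|G_I|^2$, we get $\mathcal D\le\frac18\mathbb E|R_J|^2$.

Suppose $s_p(\hat g)\le s$. Applying T3 in coordinate $j$, with the other coordinates fixed, gives

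$$\mathbb E|R_J|^4\le C\Lambda^4,\qquad\mathbb E\ell_J^p\le Cs^{p/2}.$$

The first bound proves the lemma when $\varepsilon>1$.

Let $\varepsilon\le1$. Then $s\le2K$, so $\Pr(\ell_J>K^3)\le C/K^2$. Let $\mathcal B$ be the union of this event and the exceptional event in the hypothesis. By Cauchy–Schwarz,

$$\mathbb E\big[|R_J|^2\mathbf 1_{\mathcal B}\big]\le C\Lambda^2/K\le C\Lambda^2\varepsilon.$$

By (5) and $K^{-1/2}\le C\eta$, the variable $Y=|R_J|\mathbf 1_{\mathcal B^c}$ satisfies $Y\le C\eta(1+\ell_J)$. For $p=2$, this gives $\mathbb EY^2\le C\eta^2s\le C\varepsilon$. For $p=1$, Hölder's inequality gives

$$\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}\le C\varepsilon^{1/3}\Lambda^{4/3}.\qquad∎$$

*Proof of Theorem 1.* For a solution, $(\mathbf x,\mathbf x')$ has law $P_0\otimes P_0$, so it is good except with probability $K^{-2}$. Both decoders are injective. Computing $dP_u/dP_0$ in each model gives, for almost every $\hat{\mathbf z}$,

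$$\delta_u\langle a_u,F(\hat g(\hat{\mathbf z}))\rangle-c_u=\sum_j\log\frac{\hat p_j(\hat z_j|u)}{\hat p_j(\hat z_j|0)}.$$

Each of the four latent vectors in the exchange is standard Gaussian, so the identity holds almost surely at all four. The right sides cancel in the alternating sum, and hence $AR_J=0$. Lemma 2 now gives (2). ∎

### A.3 Component-wise Identification (Theorem 2)

The next lemma is a variant of the theorem of Friedgut, Kalai and Naor (2002).

**Lemma 3.** *Let $X(\hat{\mathbf z})\in[-1,1]$ have variance $v>0$, and let $\psi$ be as in A3. Put $\alpha^2=\operatorname{dist}^2(X,\mathsf{Add})+\operatorname{dist}^2(\psi(X),\mathsf{Add})$. Then $\min_j\mathbb E\operatorname{Var}(X|\hat z_j)\le C\alpha^2/v$.*

*Proof.* Split $\hat{\mathbf z}$ into $U=\hat{\mathbf z}_I$ and $V=\hat{\mathbf z}_{I^c}$. Let $a=\mathbb E[X|U]$ and $b=\mathbb E[X|V]-\mathbb EX$, so that $|a|\le1$ and $|b|\le2$. The sum $a+b$ is the orthogonal projection of $X$ onto a space containing $\mathsf{Add}$. Hence $\|X-a-b\|_{L^2}\le\alpha$, and $\psi(a+b)$ is within $2\alpha/\kappa$ of $\mathsf{Add}$.

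For an independent copy $(U',V')$, define

$$\square G=G(U,V)-G(U',V)-G(U,V')+G(U',V').$$

This operator vanishes on $\mathsf{Add}$ and has $L^2$ norm at most $4$. So $\|\square\psi(a+b)\|_{L^2}\le8\alpha/\kappa$. On the other hand, with $a'=a(U')$ and $b'=b(V')$,

$$|\square\psi(a+b)|=\Big|\int_{a'}^{a}\!\int_{b'}^{b}\psi''(t+t')\,dt'\,dt\Big|\ge\kappa|a-a'|\,|b-b'|.$$

By independence, $\operatorname{Var}a\cdot\operatorname{Var}b\le16\alpha^2/\kappa^4$.

Let $\sigma_j^2=\operatorname{Var}\mathbb E[X|\hat z_j]$ and $\Sigma=\sum_j\sigma_j^2$, so that $v-\Sigma\le\alpha^2$. We have $\operatorname{Var}a\ge\sum_{j\in I}\sigma_j^2$ and $\operatorname{Var}b\ge\sum_{j\notin I}\sigma_j^2$. Averaging over a uniformly random subset $I$ gives

$$\Sigma\,\big(\Sigma-\max_j\sigma_j^2\big)\le\sum_{j\ne l}\sigma_j^2\sigma_l^2\le64\alpha^2/\kappa^4.$$

If $\alpha^2\le v/2$, then $\Sigma\ge v/2$, and

$$\min_j\mathbb E\operatorname{Var}(X|\hat z_j)=v-\max_j\sigma_j^2\le\alpha^2+\frac{128\alpha^2}{\kappa^4v}.$$

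Otherwise the left side is at most $v<2\alpha^2$. Since $v\le1$, both cases give the claim. ∎

*Proof of Theorem 2.* Put $r_i=\Phi(z_i)$. By A3, $r_i$ is a $(1/\kappa)$-Lipschitz function of $\tau_i(z_i)$. In particular, $\operatorname{Var}\tau_i(z_i)\ge\kappa^2/12$. Lemma 3, applied to each $X=\tau_i(z_i)$, gives indices $j(i)$ such that

$$e_i:=\mathbb E\operatorname{Var}(r_i|\hat z_{j(i)})\quad\text{satisfy}\quad\frac1n\sum_ie_i\le C\mathcal D.\tag{6}$$

It remains to turn $j(\cdot)$ into a permutation. Suppose that $i\ne i'$ and $j(i)=j(i')=j$. The vector $r=(r_i,r_{i'})$ is uniform on $[0,1]^2$ and is a 1-Lipschitz function of $\mathbf x=\hat g(\hat{\mathbf z})$. Let $\Gamma(t)$ be the expectation of $r$ with $\hat z_j$ set to $t$. The length of $\Gamma$ on $[-1,1]$ is at most

$$\int_{-1}^1\mathbb E\big[\,|\partial_j\hat g|\ \big|\ \hat z_j=t\big]\,dt\le5\Lambda,$$

because the normal density exceeds $1/5$ on this interval.

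The $\rho$-neighborhood of this arc is covered by at most $5\Lambda/\rho+1$ discs of radius $2\rho$. For $\rho=c/\Lambda$ with $c$ small, its area is at most $1/4$. Since $\Pr(|\hat z_j|\le1)>2/3$, we have $|r-\Gamma(\hat z_j)|\ge\rho$ with probability at least $5/12$. Therefore

$$e_i+e_{i'}=\mathbb E|r-\Gamma(\hat z_j)|^2\ge\rho^2/3.$$

So $j(\cdot)$ is injective on $\{i:e_i<\rho^2/6\}$. Extend this restriction to a permutation $\pi$. For each remaining $i$, a constant predictor has error $1/12\le C\Lambda^2e_i$. By (6), $\mathcal E\le C\Lambda^2\mathcal D$, and Theorem 1 completes the proof. ∎

### A.4 Lower Bound (Theorem 3)

In this subsection, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and all constants are absolute.

**Step 1: the model.** Write $n=2N$ and $\mathbf z=(y,w)\in\mathbb R^N\times\mathbb R^N$. Let $H$ be the block-diagonal orthogonal matrix of order $N/2$ whose blocks are normalized $s\times s$ Hadamard matrices. Put

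$$\Omega=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},\qquad\bar\Omega=\operatorname{diag}(\Omega,0),\qquad g=\operatorname{diag}(-\Omega,I_N).$$

The matrix $\Omega$ is antisymmetric and orthogonal, so $e^{\theta\Omega}=\cos\theta\,I+\sin\theta\,\Omega$. Half of the columns of $g$ have $\ell_1$ norm $\sqrt s$, and the others have $\ell_1$ norm $1$. This gives the stated bounds on $s_1(g)$ and $s_2(g)$.

Let $\varphi_*(t)=(\tau(t),\tau(t)^2,t/2)$ with $\tau=\beta\Phi$. Choose the constant $\beta\in(0,1)$ so that the first three derivatives of $\tau$ and $\tau^2$ are bounded by $1/32$. Then $\varphi_*$ is 1-Lipschitz and satisfies A3.

The matrix $A$ splits into six $K\times N$ Gaussian blocks, one for each statistic and each half of $\mathbf z$. Take $C_0$ large. By T4, with probability at least $1-1/n$, all blocks have singular values in $[\sqrt N/2,2\sqrt N]$ and columns of length at most $\sqrt K+3\sqrt{\log N}$. We work on this event.

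Let $G$ be the block that multiplies $w/2$, and define

$$T(\mathbf z)=2(GG^\top)^{-1/2}A\varphi(\mathbf z)=Qw+B(w)+S(y).$$

Here $QQ^\top=I_K$ and, with $\tau$ applied coordinate-wise,

$$B(w)=G_1\tau(w)+G_2\tau(w)^2,\qquad S(y)=G_3\tau(y)+G_4\tau(y)^2+G_5y/2.$$

Each $G_k$ has norm at most $8$. Its columns have length at most $\mu:=4(\sqrt K+3\sqrt{\log N})/\sqrt N$. For $C_0$ large,

$$\mu^2\sqrt N\le1,\qquad\mu\sqrt K\le1.\tag{7}$$

Write $B',B'',B'''$ for the $K\times N$ matrices whose $l$-th columns are $\partial_lB,\partial_l^2B,\partial_l^3B$, and likewise for $S$. Those of $B$ have norm at most $1/2$, and those of $S$ have norm at most $5$. Their columns, and the columns of $Q$, have length at most $\mu$.

**Step 2: a flow preserving every domain.** Decompose $w=Q^\top\xi+w_\perp$ with $w_\perp\in\ker Q$. Since $B$ is $\frac12$-Lipschitz, for fixed $(y,w_\perp)$ the map $\xi\mapsto T$ is a diffeomorphism of $\mathbb R^K$. Its derivative is $M(w)=I+B'(w)Q^\top$, and $\|M^{-1}\|\le2$.

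So $(y,T,w_\perp)$ are global smooth coordinates. In them, the standard Gaussian has density proportional to $e^{-\mathcal H}$, where

$$\mathcal H=\tfrac12|y|^2+\tfrac12|w|^2+L(w),\qquad L=\log\det M.$$

In these coordinates, consider the equation

$$\dot y=\Omega\nabla_y\mathcal H,\qquad\dot T=0,\qquad\dot w_\perp=0.$$

By antisymmetry of $\Omega$, this vector field is divergence-free and conserves $\mathcal H$. Since $L$ is bounded, all orbits are bounded, and the flow $h_\theta$ exists for all times. It preserves the Gaussian law and $T$, and hence every $p(\cdot|u)$. Therefore $\hat g_\theta=g\circ h_\theta$, with $\hat p=p$, is a solution.

At fixed $(T,w_\perp)$ we have $\partial w/\partial y=-US'$, where $U=Q^\top M^{-1}$. Put

$$\zeta=M^{-\top}Q(w+\nabla L),\qquad q=S'^\top\zeta.$$

Then $\dot y=\Omega(y-q)$. In the original coordinates, the equation reads

$$\dot{\mathbf z}=\bar\Omega\mathbf z+W(\mathbf z),\qquad W=(-\Omega q,\ -US'\dot y).$$

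**Step 3: bounds on the correction $W$.** Define

$$\Theta=1+\frac{|Qw|+|S'(y)\Omega y|}{\sqrt K}+\|G_3\operatorname{diag}(\Omega y)\|+\|G_4\operatorname{diag}(\Omega y)\|.$$

We claim that

$$\|DW\|\le C\Theta,\qquad\|DW\|_F\le C\sqrt K\,\Theta,\qquad\mathbb Ee^{\lambda\Theta}\le C(\lambda)\ \text{ for all }\lambda>0.\tag{8}$$

We repeatedly use (7), and the bound $\|X\operatorname{diag}(v)\|_F\le\mu|v|$ for a matrix $X$ whose columns have length at most $\mu$. In particular, the derivatives of $M^{-1}$ and $U$ in a direction $v$ have norm at most $4\mu|v|$.

With subscripts denoting columns, $\partial_lL=Q_l^\top M^{-1}B_l''$. Hence

$$|\nabla L|\le2\mu^2\sqrt N\le2,\qquad\|D\nabla L\|\le2\mu^2+4\mu^3\sqrt N\le6.$$

It follows that $|\zeta|+|q|\le C\sqrt K\,\Theta$ and $\|D\zeta\|\le C\Theta$.

The derivative of $q$ has two blocks, $\operatorname{diag}(S''^\top\zeta)$ and $S'^\top D\zeta$. The first has operator norm at most $\mu|\zeta|$ and Frobenius norm at most $5|\zeta|$. The second has operator norm at most $C\Theta$ and rank at most $K$. So the first component of $W$ obeys both norm bounds in (8).

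The second component takes values in the $K$-dimensional range of $Q^\top$, so it suffices to bound the operator norm of its derivative. In the direction $v=(v_y,v_w)$, this derivative is

$$-DU[v_w]\,S'\dot y-US''\operatorname{diag}(\dot y)\,v_y-US'\Omega(v_y-Dq\,v).$$

Each term has length at most $C\Theta|v|$. For the first, use $\mu|S'\dot y|\le\mu(|S'\Omega y|+5|q|)$. For the second, use

$$\|S''\operatorname{diag}(\dot y)\|\le\|G_3\operatorname{diag}(\Omega y)\|+\|G_4\operatorname{diag}(\Omega y)\|+\mu|q|.$$

For the third, use $\|Dq\|\le C\Theta$.

For the exponential moments, Hölder's inequality lets us treat the terms of $\Theta$ separately.

- The vector $Qw$ is standard Gaussian in $\mathbb R^K$.
- Split $y=(y^1,y^2)$ and $S'=(S'_{(1)},S'_{(2)})$ into halves. Then $S'\Omega y=S'_{(1)}(y^1)Hy^2-S'_{(2)}(y^2)H^\top y^1$. Conditionally on one half of $y$, each summand is a centered Gaussian vector with covariance at most $25I_K$.
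- The vector $v=\Omega y$ is standard Gaussian, and $\|G_k\operatorname{diag}(v)\|$ is $\mu$-Lipschitz in $v$. Its second moment is at most $\|G_k\|^2+\mathbb E\|\sum_l(v_l^2-1)G_{k,l}G_{k,l}^\top\|_F\le64+\sqrt{2N}\mu^2\le66$.

In each case T4 gives the required bound. This proves (8).

**Step 4: the flow is close to a rotation.** Let $0\le\theta\le\pi/2$. By Grönwall's inequality,

$$\|Dh_\theta\|\le Z:=\exp\int_0^{\pi/2}(1+C\,\Theta\circ h_t)\,dt.$$

Jensen's inequality, invariance of the Gaussian law and (8) give $\mathbb EZ^4\le C$. Hence $\Lambda(\hat g_\theta)\le C$. By Duhamel's formula,

$$Dh_\theta-e^{\theta\bar\Omega}=\int_0^\theta e^{(\theta-t)\bar\Omega}\,(DW\circ h_t)\,Dh_t\,dt.$$

The Frobenius norm of the integrand is at most $C\sqrt K(\Theta\circ h_t)Z$, whose $L^2$ norm is at most $C\sqrt K$. Both $h_\theta(\hat{\mathbf z})$ and $e^{\theta\bar\Omega}\hat{\mathbf z}$ have mean zero, so the Poincaré inequality gives

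$$\mathbb E|h_\theta(\hat{\mathbf z})-e^{\theta\bar\Omega}\hat{\mathbf z}|^2\le\mathbb E\|Dh_\theta-e^{\theta\bar\Omega}\|_F^2\le C\theta^2K.\tag{9}$$

The columns of $ge^{\theta\bar\Omega}=\operatorname{diag}(\sin\theta\,I-\cos\theta\,\Omega,\ I)$ have $\ell_1$ norm at most $\sqrt s\cos\theta+\sin\theta$. Every $n\times n$ matrix $X$ satisfies $\frac1n\sum_j\|X_j\|_1^2\le\|X\|_F^2$. So (9) and the triangle inequality give

$$\sqrt{s_2(\hat g_\theta)}\le\sqrt s\cos\theta+C\theta\sqrt K.\tag{10}$$

**Step 5: proof of (a).** Take $\theta=c_1\min\{1,\sqrt{s/K}\}$, with $c_1\le\pi/4$ small enough that (10) gives $s_2\le2s$. The true latent vector is $\mathbf z=h_\theta(\hat{\mathbf z})$. Compare it with $\mathbf z^\circ=e^{\theta\bar\Omega}\hat{\mathbf z}$.

For $i\le N$, the correlation of $z_i^\circ$ with any $\hat z_j$ is at most $\cos\theta$ in absolute value. The maximal correlation of a Gaussian pair equals its absolute correlation. Hence $\mathbb E\operatorname{Var}(\Phi(z_i^\circ)|\hat z_j)\ge\sin^2\theta/12$ for every $j$. By the triangle inequality and (9),

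$$\sqrt{\mathcal E(\hat g_\theta)}\ge\frac{\sin\theta}{\sqrt2}-C\theta\sqrt{K/n}\ge\frac\theta2$$

when $C_0$ is large. This proves (a).

**Step 6: proof of (b).** For $\theta=\pi/2$, inequality (10) gives $s_2\le CK$.

Now take any solution, with optimal permutation $\pi$. For $i\le N$, put

$$b_i=\mathbb E[\Phi(z_i)-\tfrac12\mid\hat z_{\pi(i)}],\qquad e_i=\mathbb E\operatorname{Var}(\Phi(z_i)|\hat z_{\pi(i)}),\qquad v_i=\mathbb E[b_i\mathbf x].$$

The column $g_i$ satisfies $\langle g_i,\mathbf x\rangle=z_i$ and $\|g_i\|_\infty=s^{-1/2}$. Since $\mathbb E[z_i\Phi(z_i)]=1/(2\sqrt\pi)>0.28$,

$$\|v_i\|_1\ge\sqrt s\,\mathbb E[z_ib_i]\ge\sqrt s\,(0.28-\sqrt{e_i}).$$

Let $\tilde{\mathbf x}$ be obtained by resampling $\hat z_{\pi(i)}$. It is independent of the centered variable $b_i$, so $v_i=\mathbb E[b_i(\mathbf x-\tilde{\mathbf x})]$. As $|b_i|\le1/2$, T3 gives $\|v_i\|_1\le C\,\mathbb E\|\partial_{\pi(i)}\hat g\|_1$. Summing over $i\le N$ and dividing by $n$,

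$$C\sqrt{s_1(\hat g)}\ge\sqrt s\,\big(0.14-\sqrt{\mathcal E/12}\big).$$

For $\mathcal E\le1/20$, the bracket exceeds $0.07$. This proves (b). ∎

### A.5 Corollaries

*Proof of Corollary 1.* Let $M=2\sqrt{\log(nK)}$, and let $\bar t$ denote $t$ clipped to $[-M,M]$. The statistic $\varphi^M(t)=(\bar t,\bar t^2)/(3M)$ is 1-Lipschitz. Define $F$ with this statistic. Lemma 1 applies, since it uses only A2, the reference law and the Lipschitz property.

With probability at least $1-K^{-2}$, no coordinate of $\mathbf z$ is clipped. Hence $AR_J=0$ with probability at least $1-4K^{-2}$, and Lemma 2 applies.

Use Lemma 3 with $X=\bar z_i/M$ and $\psi(t)=t^2$. Both $X$ and $X^2$ are multiples of coordinates of $\varphi^M(z_i)$, with factors at most $3$, and $\operatorname{Var}X\ge c/M^2$. Moreover, $\Phi(\bar z_i)$ is $M$-Lipschitz in $X$ and is within $K^{-2}$ of $\Phi(z_i)$. So (6) becomes

$$\frac1n\sum_ie_i\le CM^4\mathcal D+2K^{-4}.$$

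The rest of the proof of Theorem 2 is unchanged. ∎

*Proof of Corollary 2.* (a) The true model is feasible. So a near-optimal solution has $s_p\le2s$, and Theorem 2 applies.

(b) By the first half of Theorem 3(b), a near-optimal solution has $s_1\le s_p\le2C_0K<c_0s$. By the second half, its error exceeds $1/20$. ∎

*Proof of Corollary 3.* We may assume $K\ge10$, since otherwise (3) is trivial for large $C$. Put $t_0=\delta K^{-6}$ and $t=\delta/\sqrt K$. Let

$$\rho_u=e^{\delta_u\langle a_u,F\rangle-c_u},\qquad\hat\rho_u=d\hat P_u/d\hat P_0.$$

Then $\rho_u$ is a version of $dP_u/dP_0$, and $\log\hat\rho_u\circ\hat g$ is additive.

Under $P_0$, the variable $\log\rho_u$ is a 1-Lipschitz function of $\mathbf z$, and $\mathbb E\rho_u=1$. By Jensen's inequality and T4, its mean lies in $[-1/2,0]$, and $P_0(|\log\rho_u|>\log K)\le CK^{-3}$. The same bound holds under $\hat P_0$, with a larger constant.

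Let $E_\pm$ be the set where $|\log\rho_u|\le\log K$ and $\pm\log(\hat\rho_u/\rho_u)>t$. On this set, $\pm(\hat\rho_u-\rho_u)\ge t/(2K)$. Therefore

$$\frac t{2K}\hat P_0(E_\pm)\le|\hat P_u(E_\pm)-P_u(E_\pm)|+\Big|\int_{E_\pm}\rho_u\,d(P_0-\hat P_0)\Big|\le(1+K)t_0,$$

and so $\hat P_0(E_\pm)\le4K^{-3}$.

Take a union bound over $u$ and the four points of the exchange. Outside an event of probability $C/K^2$, we have $|\log\rho_u-\log\hat\rho_u|\le t$ at all four points for all $u$. Then $|\langle a_u,R_J\rangle|\le4t/\delta_u\le4/\sqrt K$, and so $|AR_J|\le4$. The pair $(\mathbf x,\mathbf x')$ is good except with probability $K^{-2}+2t_0$. Thus Lemma 2 applies under $\hat P_0$.

Now repeat the proof of Theorem 2 with $\mathbf z=f(\hat g(\hat{\mathbf z}))$. The law of this vector is within $t_0\le10^{-6}$ of the standard Gaussian in total variation. So $\operatorname{Var}r_i\ge1/13$, and the probability bound $5/12$ stays above $1/3$. This gives (3) under $\hat P_0$, with predictors taking values in $[0,1]$. Returning to $P_0$ adds at most $12t_0$ to the error, which the constant absorbs. ∎

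## Appendix B: Related Works

### B.1 Few Domains and Sparse Mixing

The closest work is Li et al. (2025), from which we take the question and the penalty. The additivity of log-likelihood ratios is the standard starting point of nonlinear ICA with auxiliary variables (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019).

Few domains are known to suffice under other structural assumptions. Lee et al. (2026) obtain a logarithmic count for linear mixing. Cao et al. (2026) obtain one from paired observations before and after an intervention. Montagna and Locatello (2026) use a triangular Jacobian. Those results give exact identification. Ours gives approximate identification for nonlinear mixing with unpaired data and no zero pattern.

### B.2 Approximate Identifiability

Results based on Jacobian supports assume exact zeros (Zheng et al., 2022; Zheng and Zhang, 2023; Zheng et al., 2026a). Zheng et al. (2026b) allow a small perturbation of such a Jacobian once the ambiguity has been reduced to a rotation. Li et al. (2026) bound a subspace error under misspecified noise structure. Buchholz and Schölkopf (2024) treat mixings close to local isometries. Theorem 2 does not require the mixing to be close to an exactly identifiable model.

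### B.3 Sources of the Techniques

Lemma 1 is an escape-through-a-mesh estimate (Gordon, 1988) of the kind that underlies compressed sensing (Candès et al., 2006; Donoho, 2006). Bora et al. (2017) used related restricted bounds for ranges of Lipschitz generators. Four-point identities also appear in direct sum testing (Dinur and Golubev, 2019). Lemma 3 follows the principle of Friedgut, Kalai and Naor (2002), which Jendrej et al. (2015) extended to general product spaces. The use of measure-preserving maps and flows to build spurious solutions appears in Hyvärinen and Pajunen (1999) and Buchholz et al. (2022). Appendix A.4 adds a construction that preserves all the domains at an $\ell_1$ cost of order $\sqrt K$.
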